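# EXACT SELECTION FOR VATT-EG: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *VATT-EG: Vanishingly-Anchored Two-Timescale Extragradient* asserts that the method selects exactly the calm local minimax points of a smooth zero-sum game. That theorem has no proof at full strength, because each of its three parts is false. On $f(x,y)=xy$, with a schedule from the family the paper recommends, every nonzero trajectory is bounded and fails to converge. We then prove a corrected theorem. Under two further schedule conditions, which the recommended schedules satisfy, and at stationary points where the maximizer's Hessian and its Schur complement are invertible: (i) asymptotic stability is equivalent to calm local minimaxity; (ii) the remaining points are hyperbolic, with the claimed spectral margin; and (iii) they are avoided almost surely, with or without noise. All three conclusions come from one estimate in the maximum norm. We also give a condition for convergence and two results for singular Hessians.

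## 1 INTRODUCTION

Consider the zero-sum game

$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}} f(x,y),\qquad f\in C^2,$$

with the local minimax (LM) points of Jin, Netrapalli, and Jordan (2020) as its solutions. Chae, Kim, and Kim (2023) asked for a first-order method that converges to such points and to no others. Theorem 5.5 of the VATT-EG paper (cited below as [VATT]) claims to supply one for calm LM points. Its argument uses a second-order expansion, a Lyapunov metric, the Robbins–Siegmund lemma, and a stable-manifold theorem. This raises the question:

*Does exact selection for VATT-EG have a simpler proof?*

**Our answer.** As stated it has no proof, since it is false. We refute all three parts and give an elementary proof of a corrected statement. The correction has additional hypotheses, so it is not the original theorem at full strength. Section 7 shows why we add conditions on the Hessian, on the schedule, and on the trajectory.

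**Why is the corrected proof short?** The predictor, the anchors, and the noise can all be absorbed into a vector field that tends to the saddle field in $C^1$. A linear change of variables then makes the iteration diagonal, up to an error that is small in each coordinate relative to that coordinate's own stepsize. The maximum norm treats the coordinates one at a time, so a single estimate handles both timescales.

### CONTRIBUTIONS

- **Refutation.** Explicit polynomial games contradict each part of the original theorem (Theorem 5.1).
- **Corrected selection.** We prove stability, repulsion, and almost-sure selection at regular stationary points (Theorem 5.5). None of the four tools listed above is needed.
- **Singular Hessians.** We prove the spectral margin at every point that violates the refined second-order necessary conditions. We also prove stability for a class of singular points at the anchor's center (Propositions 6.1 and 6.2).

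## 2 RELATED WORK

*Local minimax.* The second-order characterization in the regular case is due to Jin et al. (2020). Calmness was introduced by Ma et al. (2023). Necessary conditions for a singular maximizer Hessian were given by Chae et al. (2024).

*First-order dynamics.* The closest predecessors of Theorem 5.5 are the stability theorems for two-timescale gradient descent-ascent (Jin et al., 2020; Fiez & Ratliff, 2021) and the global results of Fiez et al. (2021). Chae et al. (2024) treat extragradient, and Kim & Kim (2024) let the timescale separation grow. Our Propositions 6.1 and 6.2 are anchored, time-varying counterparts of Theorems 4.3 and 5.3(i) of Chae et al. (2024).

*Avoidance.* Pulling back a local null set is the method of Lee et al. (2016). Panageas et al. (2019) and Muşat & Boumal (2026) allow vanishing steps for maps with a common fixed point, which anchored maps generally lack. The latter also work in a maximum norm. Our comparison of two trajectories is the classical invariant-cone argument (Katok & Hasselblatt, 1995, §6.2), without the construction of a manifold. Qiu et al. (2026) likewise prove avoidance for each fixed noise sequence.

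*Other borrowed ideas.* Our change of variables is standard in singular perturbation theory (Kokotović et al., 1986). Subtracting the tail of a noise series is standard in stochastic approximation. Lemma 5.4 combines two-timescale tracking (Borkar, 1997) with a familiar descent argument (cf. Bertsekas & Tsitsiklis, 2000). The cross term in Appendix E is the usual hypocoercivity device (Villani, 2009).

*Exact selection by other methods.* Hu & Simchi-Levi (2026) use function comparisons to select nondegenerate calm LM points. Chen et al. (2026) give a gradient-based search whose attainable limits are exactly the LM points. Our counterexamples do not affect these results.

## 3 PRELIMINARIES: CALM LOCAL MINIMAX AND REGULAR POINTS

Put $z=(x,y)\in\mathbb R^d$ and $F=(\nabla_xf,-\nabla_yf)$. At a stationary point $z^\star$, meaning $F(z^\star)=0$, write

$$J=DF(z^\star)=\begin{pmatrix}A&C\\-C^\top&-B\end{pmatrix},\qquad S=A-CB^\dagger C^\top .$$

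Here $A=\nabla^2_{xx}f$, $B=\nabla^2_{yy}f$, $C=\nabla^2_{xy}f$, and $B^\dagger$ is the pseudoinverse. We use $|\cdot|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm and its operator norm, and $\rho$ for the spectral radius.

**Definition 3.1** (Calm LM point). *The point $z^\star$ is* calm LM *if there is $M$ such that, for all small $\delta>0$ and all $|x-x^\star|,|y-y^\star|\le\delta$,*

$$f(x^\star,y)\le f(z^\star)\le\max_{|y'-y^\star|\le M\delta}f(x,y').$$

**Definition 3.2** (Regular point). *A stationary point is* regular *if $B$ and $S$ are invertible.*

Regular points are isolated among stationary points, since $|\det J|=|\det B\det S|\neq0$.

**Definition 3.3** (Stability). *The point $z^\star$ is* asymptotically stable *if, for each neighborhood $U$ of $z^\star$ and all sufficiently large $K$, there is a neighborhood $U_K$ of $z^\star$ such that every trajectory with $z_K\in U_K$ stays in $U$ and tends to $z^\star$.*

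## 4 ALGORITHM: VATT-EG AND ITS ASSUMPTIONS

Given $\eta_k,\tau_k>0$ and $\gamma_k,\beta_k\ge0$, set

$$\Lambda_k=\operatorname{diag}(\tau_k^{-1}I,I),\qquad \Gamma_k=\operatorname{diag}(\gamma_kI,\beta_kI),\qquad h_k=\eta_k/\tau_k .$$

The step $z_{k+1}=T_k(z_k)$ is

$$\hat z_k=z_k-\eta_k\Lambda_kF(z_k)-\eta_k\Gamma_kz_k,\qquad z_{k+1}=z_k-\eta_k\Lambda_kF(\hat z_k)-\eta_k\Gamma_kz_k. \tag{1}$$

The schedules recommended in Appendix H of [VATT] are, with positive constants,

$$\eta_k=\eta_0(k+1)^{-1/2},\qquad \tau_k=\tau_0\eta_k^{-1/2},\qquad \gamma_k=\beta_k=\alpha_0\eta_k. \tag{2}$$

**Assumption 4.1** (The hypotheses of [VATT]). *The trajectory lies in a compact neighborhood $\mathcal N$ on which $DF$ is $L$-Lipschitz. The calm LM points in $\mathcal N$ have $B\preceq0$ and $S\succeq0$. The anchors $\gamma_k,\beta_k$ tend to zero. For some $c_1,c_2>0$, eventually $\eta_kL\le\frac14$, $\tau_k\ge c_1\eta_k^{-1/2}$, and $\gamma_k,\beta_k\ge c_2\eta_k$.*

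**Claim 4.2** (The main theorem of [VATT]). *Under Assumption 4.1:*

1. *The asymptotically stable stationary points are exactly the calm LM points.*
2. *Every other stationary point is hyperbolic, with $\rho(DT_k(z^\star))\ge1+\kappa\min\{\eta_k,h_k\}$ for some $\kappa>0$ and all large $k$.*
3. *If $\mathcal N$ has finitely many calm LM points, the iterates converge to one of them from almost every start, or almost surely under mean-zero noise of variance $\Theta(\eta_k)$.*

Our positive results use the following conditions instead.

**Assumption 4.3** (Schedules). *We have $\eta_k\to0$, $\tau_k\to\infty$, $\beta_k\to0$, $\tau_k\gamma_k\to0$, and $\sum_kh_k=\infty$.*

**Noise.** The noisy method adds $\xi_k$ to $F(z_k)$ and $\xi_k'$ to $F(\hat z_k)$ in (1). The pairs $(\xi_k,\xi_k')$ are independent across $k$ and do not depend on the state. They have mean zero and second moments $O(\eta_k)$. When noise is present we also assume $\sum_k\eta_k^3<\infty$, as the proofs in [VATT] do.

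**Remarks.** (i) The first three conditions of Assumption 4.3 follow from Assumption 4.1. (ii) Every schedule (2) satisfies Assumption 4.3 and $\sum\eta_k^3<\infty$. (iii) Assumption 4.3 allows zero anchors and arbitrarily slow growth of $\tau_k$.

## 5 MAIN RESULTS

**Theorem 5.1** (Failure of exact selection). *Each part of Claim 4.2 is false, already for polynomial games, without noise, and with the schedule*

$$\eta_k=\frac1{4\sqrt{k+1}},\qquad\tau_k=\eta_k^{-1/2},\qquad\gamma_k=\beta_k=\eta_k. \tag{3}$$

The proof is in Section 7. For the rest of this section, Assumption 4.3 is in force.

**Lemma 5.2** (Reduction to descent-ascent). *The iteration (1) has the form*

$$z_{k+1}=z_k-\eta_k\Lambda_kG_k(z_k),\qquad G_k\to F\ \text{ in }C^1\text{ on compact sets}. \tag{4}$$

*For almost every noise sequence, the noisy iteration has this form in the variables $z_k-n_k$, where $n_k\to0$ does not depend on the initial point.*

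**Lemma 5.3** (Diagonal form). *Consider an iteration (4) and a regular point $z^\star$. List the eigenvalues of $S$ and then those of $-B$ as $\lambda_1,\dots,\lambda_d$, and put $\mu=\frac12\min_i|\lambda_i|$. Let $t_{k,i}\in\{h_k,\eta_k\}$ be the diagonal entries of $\eta_k\Lambda_k$. There are affine coordinates $p$ centered at $z^\star$ and a cube $Q=\{\|p\|_\infty\le r\}$ such that step $k$ reads*

$$p_i^+=p_i-t_{k,i}\big(\lambda_ip_i+g_{k,i}(p)\big), \tag{5}$$

*where $g_k(0)\to0$ and, for all large $k$, $\|Dg_k\|_\infty\le\mu$ on $Q$.*

Both lemmas are proved in Appendix A.

**Lemma 5.4** (Convergence). *A bounded trajectory of (4) converges if $\nabla^2_{yy}f\prec0$ at all its cluster points and only finitely many of these are stationary.*

The proof is in Appendix B.

**Theorem 5.5** (Exact selection at regular points). *Let $f\in C^2$ and let Assumption 4.3 hold.*

1. Stability. *A regular point is asymptotically stable iff it is calm LM, and this holds iff $B\prec0$ and $S\succ0$. In that case $U_K$ can be chosen independently of $K$.*

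2. Repulsion. *At a regular point that is not calm LM, for all large $k$, the matrix $DT_k(z^\star)$ has no eigenvalue of modulus one, and $\rho(DT_k(z^\star))\ge1+\mu h_k$.*

3. Almost-sure selection. *Let $\mathcal N$ be a compact set whose stationary points are regular, and put $\ell=\max_{\mathcal N}|DF|$. Start at any time $K$ such that $\tau_k\ge1$ and $\eta_k(\ell+|\Gamma_k|)\le\frac12$ for all $k\ge K$. For almost every $z_K$, and with probability one if there is noise, a run whose iterates and predictors stay in $\mathcal N$ has these properties:*
   - *if it converges, its limit is calm LM;*
   - *it does converge if $\nabla^2_{yy}f\prec0$ at all its cluster points.*

   *If $(\xi_K,\xi_K')$ has a density, this holds for every $z_K$.*

**Proof idea.** Compare two trajectories of (5) in the maximum norm. Coordinates with $\lambda_i>0$ end each step below the previous norm of the difference. A largest coordinate with $\lambda_i<0$ grows. If all $\lambda_i$ are positive, this gives attraction. Otherwise a line parallel to an unstable axis contains at most one point that stays in $Q$, and Fubini's theorem gives a null set. The full proof is in Appendix C.

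## 6 DISCUSSION AND EXTENSIONS

**Where the original argument fails.** Equations (28) and (40) of [VATT] assert that the symmetric part of $P\Lambda_kJ$ is positive semidefinite, where $P$ is that paper's Lyapunov metric. For $f=xy$ we have $P=\alpha I$, and the symmetric part is

$$\frac\alpha2\Big(\frac1{\tau_k}-1\Big)\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

which is indefinite for $\tau_k>1$. The argument also treats $B\preceq0$, $S\succeq0$ as sufficient for local minimaxity. Finally, it assumes $T_k(z^\star)=z^\star$, although the anchors generally move a stationary point $z^\star\neq0$.

**Singular Hessians.** Chae et al. (2024, Propositions 3.1 and 3.2) show that a calm LM point satisfies

$$B\preceq0,\qquad u^\top Su\ge0\quad\text{whenever }C^\top u\in\operatorname{range}B. \tag{6}$$

The spectral margin holds wherever (6) fails, with no invertibility assumption.

**Proposition 6.1** (Repulsion without regularity). *Let Assumption 4.3 hold, and let $DF$ be Lipschitz near a stationary point $z^\star$ that violates (6). Then $\rho(DT_k(z^\star))\ge1+\kappa h_k$ for some $\kappa>0$ and all large $k$.*

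Part of the stability claim also survives for singular $B$.

**Proposition 6.2** (Stability at the anchor's center). *Use any schedule (2). Suppose that the origin is stationary, $DF$ is Lipschitz near it, $B\preceq0$, $S\succ0$, and $\ker B\cap\ker C=\{0\}$. Then the origin is asymptotically stable.*

The proofs are in Appendices D and E. We do not claim a full classification of non-regular points, or almost-sure avoidance of them.

## 7 COUNTEREXAMPLES (PROOF OF THEOREM 5.1)

The schedule (3) meets the schedule conditions of Assumption 4.1 for every $L$. Put $a_k=\eta_k\gamma_k=1/(16(k+1))$. If the origin is stationary, the chain rule gives

$$DT_k(0)=(1-a_k)(I-\eta_k\Lambda_kJ)+(\eta_k\Lambda_kJ)^2. \tag{7}$$

**Example 1: the bilinear game refutes parts 1 and 3.** Let $f=xy$. Its only stationary point is the origin. This point has $B=S=0$, and it is calm LM because $f(0,y)=f(x,0)=0$. We show that, from any starting time, *every nonzero trajectory is bounded and has cluster set $\{0\}\times[-b,b]$ for some $b>0$.*

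The mechanism is the classical adiabatic invariance of an oscillator. As $\tau_k$ grows, the frequency falls and the amplitude of $y$ increases. Under (3), this increase cancels the anchor's damping.

Set $\zeta_k=\sqrt{\tau_k}\,x_k+iy_k$ and $\theta_k=\eta_k/\sqrt{\tau_k}\asymp k^{-5/8}$. In this coordinate, $-\eta_k\Lambda_kJ$ is multiplication by $i\theta_k$. The map $T_k$ is linear, so by (7) it is multiplication by

$$m_k=(1-a_k)(1+i\theta_k)-\theta_k^2\neq0 .$$

Passing from $\tau_k$ to $\tau_{k+1}$ then multiplies the real part by

$$\sqrt{\tau_{k+1}/\tau_k}=\Big(1+\frac1{k+1}\Big)^{1/8}=1+2a_k+O(k^{-2}).$$

Hence $\zeta_k$ never vanishes, and

$$\zeta_{k+1}=m_k\zeta_k+a_k\big(m_k\zeta_k+\overline{m_k\zeta_k}\big)+O(k^{-2})|\zeta_k| .$$

Write $\zeta_k=r_ke^{i\varphi_k}$. The terms $-a_k$ and $+a_k$ cancel, leaving

$$\zeta_{k+1}/\zeta_k=1+i\theta_k+a_ke^{-2i\varphi_k}+O(k^{-5/4}).$$

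Taking logarithms, and choosing the arguments $\varphi_k$ accordingly, gives

$$\log r_{k+1}-\log r_k=a_k\cos2\varphi_k+O(k^{-5/4}),\qquad \varphi_{k+1}-\varphi_k=\theta_k+O(k^{-1}). \tag{8}$$

By the second relation, $\sin2\varphi_{k+1}-\sin2\varphi_k=2\theta_k\cos2\varphi_k+O(k^{-1})$. Therefore

$$a_k\cos2\varphi_k=\frac{a_k}{2\theta_k}\big(\sin2\varphi_{k+1}-\sin2\varphi_k\big)+O(k^{-11/8}).$$

The ratio $a_k/\theta_k$ is a constant multiple of $(k+1)^{-3/8}$, so $\sum a_k\cos2\varphi_k$ converges by Dirichlet's test. By (8), $r_k\to b\in(0,\infty)$, while $\varphi_k\to\infty$ with increments tending to zero. Thus $x_k\to0$ and $y_k=b\sin\varphi_k+o(1)$, which proves the assertion.

By linearity, all trajectories from a bounded set lie in one compact set, so Assumption 4.1 holds. Yet the unique calm LM point attracts no other point.

**Example 2: part 2 is false.** Let

$$f=x_1x_2+x_1y_1+2x_2y_2+y_1^4 .$$

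The origin is the only stationary point. It is not LM, since $f(0,y)=y_1^4$, so the condition on calm LM points in Assumption 4.1 is vacuous. Here $B=0$, $C=\operatorname{diag}(1,2)$, and $S=A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is indefinite. With $\varepsilon=1/\tau_k<1$,

$$\det(sI-\Lambda_kJ)=\det(s^2I-\varepsilon sA+\varepsilon CC^\top)=s^4+(5-\varepsilon)\varepsilon s^2+4\varepsilon^2 .$$

As a quadratic in $s^2$, this has two negative roots. So each eigenvalue of $-\eta_k\Lambda_kJ$ has the form $i\theta$ with $\theta$ real and $\theta=O(\eta_k)$. By (7), the corresponding eigenvalue of $DT_k(0)$ has squared modulus

$$(1-a_k)^2-\theta^2(1-a_k^2-\theta^2)<1$$

for large $k$. Hence $\rho(DT_k(0))<1$, which contradicts part 2. This proves Theorem 5.1. $\square$

**Other readings of the claim.** Both examples remain valid if "calm LM" is taken to mean "$B\preceq0$ and $S\succeq0$". If "stable" is taken to mean "$\rho(DT_k(z^\star))<1$ for large $k$", then Example 2 refutes part 1.

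### 7.1 WHY THE ADDED HYPOTHESES ARE NEEDED

**Invertibility of $B$.** For $f=\frac12x^2+xy+y^4$, the origin has $B=0$ and $S=1$, and it is not LM. By Proposition 6.2 it is asymptotically stable under every schedule (2). So the other implication in part 1 of Claim 4.2 also fails, whatever the constants. Hu & Simchi-Levi (2026, §6) observe this behavior numerically for unanchored methods on a similar game.

**Invertibility of $S$.** For $f=-x^4-\frac12y^2$, the origin has $B=-1$ and $S=0$, and it is not LM. Under (3), formula (7) gives the eigenvalues $1-a_k$ and $(1-a_k)(1-\eta_k)+\eta_k^2$. Both lie in $(0,1)$.

**The condition $\tau_k\gamma_k\to0$.** In (3), take $\tau_k=1/\eta_k$ instead, as Assumption 4.1 permits. For $f=\frac12(x-1)^2-\frac12y^2$ we get

$$2x_{k+1}-1=\big(1-2h_k(1-h_k)\big)(2x_k-1).$$

Thus $x_k\to\frac12$, whereas $x^\star=1$.

**The condition $\sum h_k=\infty$.** In (3), take $\eta_k=1/(4(k+1))$ instead, which is also permitted. For $f=\frac12x^2-\frac12y^2$, each step multiplies $x_k$ by a positive factor $1-O(k^{-3/2})$. A nonzero $x_K$ therefore leads to a nonzero limit.

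**The concavity condition in part 3.** Regularity and boundedness alone do not give convergence. Take the FitzHugh–Nagumo-type game

$$f=\tfrac12x^2+xy+\tfrac14y^2-\tfrac14y^4,\qquad F=\big(x+y,\ y^3-\tfrac12y-x\big).$$

Its only stationary point is the origin, which is regular and not LM, with $B=\frac12$ and $S=-1$. The field $-F$ points strictly inward on each side of $[-3,3]\times[-2,2]$. By (4), for large $k$ a step taken near a side moves away from that side, and any other step is too short to cross it. So the rectangle is eventually invariant. By Theorem 5.5, almost every trajectory started in it at a late time fails to converge.

## REFERENCES

[VATT] *VATT-EG: Vanishingly-Anchored Two-Timescale Extragradient.* Anonymous manuscript.

D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.

V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

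J. Chae, K. Kim, and D. Kim. Open problem: Is there a first-order method that only converges to local minimax optima? *COLT*, 2023.

J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. *ICLR*, 2024. arXiv:2305.16242.

Y. Chen, K. Cui, J. Kim, and W. Tang. First-order convergence to local minimax points. arXiv:2612.22308, 2026.

T. Fiez and L. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021. See also arXiv:2009.14820.

T. Fiez, L. Ratliff, E. Mazumdar, E. Faulkner, and A. Narang. Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. *NeurIPS*, 2021.

H. Hu and D. Simchi-Levi. Beyond second-order stationarity: Finding local minimax points with gradient and comparison oracles. arXiv:2611.38362, 2026.

C. Jin, P. Netrapalli, and M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

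A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.

K. Kim and D. Kim. Double-step alternating extragradient with increasing timescale separation for finding local minimax points: Provable improvements. *ICML*, 2024.

P. Kokotović, H. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control.* Academic Press, 1986.

J. Lee, M. Simchowitz, M. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

X. Ma, W. Yao, J. Ye, and J. Zhang. Calm local optimality for nonconvex-nonconcave minimax problems. arXiv:2306.17443, 2023.

A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. *NeurIPS*, 2019.

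J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework. arXiv:2608.03001, 2026.

C. Villani. *Hypocoercivity.* Memoirs of the AMS, 2009.

## A REDUCTION AND DIAGONAL FORM (PROOFS OF LEMMAS 5.2 AND 5.3)

**Reduction.** Equation (1) is (4) with

$$G_k(z)=F\big(z-\eta_k\Lambda_kF(z)-\eta_k\Gamma_kz\big)+\operatorname{diag}(\tau_k\gamma_kI,\beta_kI)\,z. \tag{9}$$

On compact sets, the inner map tends to the identity in $C^1$ and $DF$ is uniformly continuous. The diagonal matrix tends to zero. Hence $G_k\to F$ in $C^1$ on compact sets.

With noise, $\sum_k\eta_k^2\,\mathbb E(|\xi_k|^2+|\xi'_k|^2)<\infty$. A series of independent centered variables with summable variances converges almost surely. So, almost surely,

$$\eta_k\xi_k\to0,\qquad n_k:=\sum_{j\ge k}\eta_j\Lambda_j\xi_j'\to0 .$$

Since $n_k-n_{k+1}=\eta_k\Lambda_k\xi_k'$, the corrector noise cancels in the recursion for $z_k-n_k$. That recursion is (4), with $z$ replaced by $z+n_k$ on the right of (9) and with $-\eta_k\Lambda_k\xi_k$ added to the inner map. Both shifts tend to zero, so the $C^1$ convergence persists. $\square$

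**Diagonal form.** For a constant $R>0$, put

$$u=x-x^\star,\qquad w=R\,(y-y^\star+B^{-1}C^\top u).$$

Then $J(z-z^\star)=(Su+Cw/R,\,-Bw/R)$. Write $G_k(z)=J(z-z^\star)+e_k(z)$, and use superscripts for the two blocks. The step becomes

$$\begin{aligned}u^+&=u-h_k\Big(Su+\big[R^{-1}Cw+e_k^x\big]\Big),\\ w^+&=w-\eta_k\Big(-Bw+\big[Re_k^y+R\tau_k^{-1}B^{-1}C^\top G_k^x\big]\Big).\end{aligned}$$

Express $u$ and $w$ in orthonormal eigenbases of $S$ and $B$, and let $p=(u,w)$. This is (5), with $g_k$ given by the brackets. Clearly $g_k(0)\to0$.

Fix $R$ so large that the derivative of $R^{-1}Cw$ has norm at most $\mu/2$. Near $0$, the derivative of the remaining terms converges uniformly to a continuous function that vanishes at $0$. Its norm is therefore at most $\mu/2$ on a small cube, for all large $k$. $\square$

## B CONVERGENCE (PROOF OF LEMMA 5.4)

Let $\Omega$ be the cluster set. It is compact, so $\nabla_{yy}^2f\preceq-cI$ on a neighborhood of $\Omega$ for some $c>0$.

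**The fast variable.** Put $q_k=\nabla_yf(z_k)$. By (4), $y_{k+1}-y_k=\eta_k(q_k+o(1))$ and $x_{k+1}-x_k=O(h_k)=o(\eta_k)$. Taylor's formula gives $|q_{k+1}|\le(1-c\eta_k)|q_k|+o(\eta_k)$. Since $\sum\eta_k=\infty$, we get $q_k\to0$.

For large $k$, the function $f(x_k,\cdot)$ is $c$-strongly concave on a ball of fixed radius about $y_k$. Its maximizer $\bar y_k$ on that ball satisfies $|\bar y_k-y_k|\le2|q_k|/c\to0$, so it is interior. Thus $\nabla_yf$ vanishes at $\bar z_k=(x_k,\bar y_k)$. Strong concavity also gives

$$c\,|\bar y_{k+1}-\bar y_k|\le|\nabla_yf(x_k,\bar y_{k+1})|=O(|x_{k+1}-x_k|)=O(h_k).$$

**The slow variable.** Put $\phi_k=f(\bar z_k)$ and $s_k=|\nabla f(\bar z_k)|^2$. The preceding estimates yield

$$\phi_{k+1}-\phi_k=-h_k(s_k+o(1)),\qquad s_{k+1}-s_k=O(h_k). \tag{10}$$

Suppose $\liminf\phi_k<\limsup\phi_k$. Choose a level $b$ strictly between them that $f$ does not take at any stationary point of $\Omega$. Infinitely often $\phi_k\le b<\phi_{k+1}$. Along these indices, (10) gives $\phi_k\to b$ and $s_k\to0$. This produces a stationary point of $\Omega$ at level $b$, a contradiction. Hence $\phi_k$ converges.

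Suppose next that $s_k\ge2\varepsilon>0$ infinitely often. By (10), there is $\theta>0$ such that each late index of this kind begins a block on which $s_j\ge\varepsilon$ and $\sum h_j\ge\theta$. Across the block, $\phi$ falls by at least $\varepsilon\theta/2$, which contradicts its convergence.

So $s_k\to0$. Every point of $\Omega$ is therefore stationary, and $\Omega$ is finite. Since $z_{k+1}-z_k\to0$, it is a single point. $\square$

## C EXACT SELECTION AT REGULAR POINTS (PROOF OF THEOREM 5.5)

**Step 1: Geometry.** At a regular point, with $u,w$ as in Appendix A and $R=1$,

$$f(z)-f(z^\star)=\tfrac12u^\top Su+\tfrac12w^\top Bw+o(|u|^2+|w|^2).$$

Let $B\prec0$ and $S\succ0$. Taking $u=0$ gives the first inequality of Definition 3.1. The response $w=0$ gives the second, with $M=|B^{-1}C^\top|$.

Conversely, the first inequality forces $B\preceq0$, hence $B\prec0$. Suppose $S$ has a negative eigenvalue, and restrict $u$ to a corresponding eigenline. The quadratic form is then negative definite in $(u,w)$, so the second inequality fails.

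Thus $z^\star$ is calm LM iff all the $\lambda_i$ in Lemma 5.3 are positive.

**Step 2: The basic estimate.** Take $k$ so large that Lemma 5.3 applies and $h_k\le t_{k,i}\le1/|\lambda_i|$ for all $i$. Let $\delta$ be the difference of two points of $Q$, and let $\delta^+$ be the difference of their images. By (5),

$$\big|\delta_i^+-(1-t_{k,i}\lambda_i)\delta_i\big|\le\mu t_{k,i}\|\delta\|_\infty .$$

Since $|\lambda_i|\ge2\mu$, it follows that

$$|\delta_i^+|\le(1-\mu t_{k,i})\|\delta\|_\infty\qquad\text{if }\lambda_i>0, \tag{11}$$

$$|\delta_i^+|\ge(1+\mu h_k)\|\delta\|_\infty\qquad\text{if }\lambda_i<0\text{ and }|\delta_i|=\|\delta\|_\infty. \tag{12}$$

**Step 3: Attraction.** Suppose all $\lambda_i>0$, and fix $0<\varepsilon\le r$. For large $k$ we have $\|g_k(0)\|_\infty\le\mu\varepsilon$. Applying (11) to $p\in Q$ and $0$ gives $|p_i^+|\le(1-\mu t_{k,i})\|p\|_\infty+\mu t_{k,i}\varepsilon$. Therefore

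$$\big(\|p^+\|_\infty-\varepsilon\big)_+\le(1-\mu h_k)\big(\|p\|_\infty-\varepsilon\big)_+ .$$

So the cube of radius $\varepsilon$ is invariant from some time on. Since $\sum h_k=\infty$, every trajectory that stays in $Q$ has $\limsup\|p_k\|_\infty\le\varepsilon$. As $\varepsilon$ is arbitrary, it tends to $0$. This proves stability, with a fixed cube as $U_K$.

**Step 4: A null set.** Suppose some $\lambda_i<0$, and call such coordinates unstable. For large $m$, let $W_m$ be the closed set of points of $Q$ whose trajectories from time $m$ stay in $Q$.

Take two distinct points of $W_m$ whose difference attains its norm at an unstable coordinate. By (12), the norm grows by a factor of at least $1+\mu h_k$ in one step. By (11), the new norm is again attained at an unstable coordinate. By induction the difference is unbounded, which is impossible in $Q$.

Hence $W_m$ meets each line parallel to an unstable axis at most once. By Fubini's theorem it is null. In particular $z^\star$ is not asymptotically stable, which completes part 1.

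**Step 5: The spectrum.** By (5), in the coordinates $p$ the $i$th Gershgorin disc of $DT_k(z^\star)$ lies in the disc with center $1-t_{k,i}\lambda_i$ and radius $\mu t_{k,i}$. This disc lies in $\{|\nu|\le1-\mu h_k\}$ if $\lambda_i>0$, and in $\{\operatorname{Re}\nu\ge1+\mu h_k\}$ if $\lambda_i<0$. The two regions are disjoint, so by Gershgorin's theorem each contains as many eigenvalues as discs. This proves part 2.

**Step 6: Selection.** Fix a noise sequence for which Lemma 5.2 holds, and work with the shifted iterates. They have the same cluster points as the original ones.

Any limit of (4) is stationary. Otherwise some coordinate would eventually move in one direction by at least a constant times $h_k$ at every step. Also, $\mathcal N$ has finitely many stationary points, because they are isolated. A run that converges to one that is not calm LM lies, at some time $m$, in the corresponding null set $W_m$.

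Along a run whose iterates and predictors stay in $\mathcal N$, the derivative of each step differs from $I$ by at most

$$\eta_k\ell\,(1+\eta_k\ell+\eta_k|\Gamma_k|)+\eta_k|\Gamma_k|\le\tfrac34 .$$

So the map from time $K$ to time $m$ is a local $C^1$ diffeomorphism at the initial point of every such run. Cover these initial points by countably many open sets on which the map is a diffeomorphism. It follows that those sent into $W_m$ form a null set. Now take the union over $m$ and over the stationary points that are not calm LM.

The exceptional event is Borel in the initial point and the noise, so Fubini's theorem gives the first assertion of part 3. The second is Lemma 5.4.

Finally, if $(\xi_K,\xi_K')$ has a density, then for every $z_K$ the point $z_{K+1}$ has a density and is independent of the later noise. Apply the result from time $K+1$. $\square$

## D REPULSION WITHOUT REGULARITY (PROOF OF PROPOSITION 6.1)

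Put $H_k=DG_k(z^\star)$, so that $H_k\to J$ and $DT_k(z^\star)=I-\eta_k\Lambda_kH_k$.

### CASE 1: $B$ HAS AN EIGENVALUE $b>0$

The matrices $\Lambda_kH_k$ tend to $\left(\begin{smallmatrix}0&0\\-C^\top&-B\end{smallmatrix}\right)$, which has the eigenvalue $-b$. So $DT_k(z^\star)$ has an eigenvalue $1+\eta_k(b+o(1))$. This suffices, since $\eta_k\ge h_k$ eventually.

### CASE 2: $B\preceq0$ AND THE SECOND CONDITION IN (6) FAILS

Let $P_k(s)=H_k+s\operatorname{diag}(I,\tau_k^{-1}I)$. If $P_k(s)$ is singular, then $1+h_ks$ is an eigenvalue of $DT_k(z^\star)$. It is therefore enough to find zeros $s_k$ of $\det P_k$ that tend to some $\sigma>0$.

**The limiting determinant.** Let $Z=\{0\}\times(\ker B\cap\ker C)$, with orthogonal projection $\Pi_Z$. Then $J\Pi_Z=\Pi_ZJ=0$. The predictor at $z^\star$ is $z^\star-\eta_k\Gamma_kz^\star$, so (9) and the Lipschitz bound give

$$\Pi_ZP_k(s)=(\beta_k+s/\tau_k)\,\Pi_Z+O\big(\eta_k(\beta_k+\gamma_k)\big).$$

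The error is $o(\beta_k+1/\tau_k)$. In an orthonormal basis adapted to $Z^\perp\oplus Z$, divide the $Z$-rows of $P_k(s)$ by $\beta_k+s/\tau_k$. The resulting determinants are holomorphic on $\operatorname{Re}s>0$. They converge there, locally uniformly, to

$$\chi(s)=\det\big((J+s\operatorname{diag}(I,0))|_{Z^\perp}\big).$$

**The limit is not identically zero.** Let $s>|A|$ be real, and let $(u,v)\in Z^\perp$ be a null vector. Taking the inner product with $(u,v)$ gives $u^\top(A+sI)u-v^\top Bv=0$. Hence $u=0$ and $Bv=0$, and then $Cv=0$. So $(u,v)\in Z\cap Z^\perp=\{0\}$.

**The limit has a positive zero.** The subspace in (6) is $(C\ker B)^\perp$. The compression of $S$ to it has an eigenvalue $-\sigma<0$, with eigenvector $u$. Thus $(S+\sigma I)u=-Cv_0$ for some $v_0\in\ker B$. With $v=v_0-B^\dagger C^\top u$ we obtain

$$(A+\sigma I)u+Cv=0,\qquad C^\top u+Bv=0 .$$

The projection of $(u,v)$ onto $Z^\perp$ is then a nonzero null vector, so $\chi(\sigma)=0$. Hurwitz's theorem now gives zeros $s_k\to\sigma$. $\square$

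## E STABILITY AT THE ANCHOR'S CENTER (PROOF OF PROPOSITION 6.2)

Throughout, $k$ is large, and $c>0$ denotes constants independent of $k$. We drop the index $k$ from $\eta,\tau,h,\Lambda$. For $|z|\le\eta$, equations (1) and (2) and the Lipschitz bound give

$$\Delta:=T_k(z)-z=\eta\dot z+O(\eta^2|z|),\qquad\text{where }\dot z:=-\Lambda Jz. \tag{13}$$

**Coordinates and energy.** Write $y=-B^\dagger C^\top x+w+v$ with $w\in\operatorname{range}B$ and $v\in\ker B$. Let $\Pi$ be the orthogonal projection onto $\ker B$. Then

$$\dot x=-\tau^{-1}(Sx+Cw+Cv),\qquad \dot w=Bw+B^\dagger C^\top\dot x,\qquad\dot v=\Pi C^\top x .$$

For constants $M,\delta>0$, define

$$V_k=\tau|x|^2+M|w|^2+|v|^2+2\delta\,x^\top Cv,\qquad E_k=|x|^2+|w|^2+\tau^{-1}|v|^2 .$$

For large $k$, $V_k$ is comparable to $\tau|x|^2+|w|^2+|v|^2$. Hence $|z|^2=O(V_k)$, $V_k=O(\tau E_k)$, and $|\nabla V_k|=O(\tau\sqrt{E_k})$. Direct computation gives

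$$\tfrac12\nabla V_k\cdot\dot z=-x^\top Sx-x^\top Cw+Mw^\top Bw+\delta|\Pi C^\top x|^2-\frac\delta\tau|Cv|^2+O\Big(\frac{(|x|+|w|)|z|}{\tau}\Big).$$

Fix $M$ large and $\delta$ small, so that the first four terms sum to at most $-c(|x|^2+|w|^2)$. The matrix $C$ is injective on $\ker B$, and the error term is $O(\tau^{-1/2}E_k)$. Thus $\nabla V_k\cdot\dot z\le-cE_k$.

**One step.** Since $\eta^2=O(h)$, the $x$-component of $\Delta$ is $O(h|z|)$. Hence $V_k(\Delta)=O(\eta^2|z|^2)=O(\eta^2\tau E_k)$. By (13),

$$V_k(z+\Delta)-V_k(z)=\nabla V_k\cdot\Delta+V_k(\Delta)\le-c\eta E_k+O(\eta^2\tau^{3/2}E_k).$$

Under (2) we have $\eta\tau^{3/2}\to0$. Therefore $V_k(T_k(z))\le(1-ch_k)V_k(z)$ whenever $|z|\le\eta_k$.

**Iteration.** We have $V_{k+1}\le(1+O(1/k))V_k$ and $\eta_k^2/\eta_{k+1}^2=1+O(1/k)$, whereas $h_k\asymp k^{-3/4}$. So $V_k(z_k)/\eta_k^2$ does not increase at any late step with $|z_k|\le\eta_k$. Since $|z|^2=O(V_k)$, induction shows that, for large $K$ and sufficiently small $z_K$, we have $|z_k|\le\eta_k$ for all $k\ge K$. Hence the origin is asymptotically stable. $\square$
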